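# A reflexivity criterion for the iterative solvability of split equality fixed point problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $E_1,E_2$ be Fréchet smooth, locally uniformly convex real Banach spaces, and let $A,B$ be bounded linear operators from these spaces into an arbitrary Banach space. We determine when the split equality fixed point problem for closed quasi-$\phi$-nonexpansive mappings can be solved by a deterministic method that evaluates the mappings finitely many times per step. A method converging strongly on every consistent problem exists if and only if $W=\{(x,y):Ax=By\}$ is reflexive. If $W$ is reflexive, an inertial shrinking projection algorithm works. If it is not, every method fails to converge to a solution, even weakly, on some consistent problem with continuous mappings. We also treat the split feasibility problem $Lx\in F(S)$, where $L$ maps a separable Banach space into a separable Hilbert space and $S$ is closed and quasi-nonexpansive. A convergent method exists exactly when the range of $L$ contains the closure of the image of the unit ball. No injective $L$ on $L_1[0,1]$, $C[0,1]$ or $c_0$ has this property.

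*Mathematics Subject Classification.* 47J25, 47H09, 46B10, 03E15.

*Key words and phrases.* Split equality problem, quasi-$\phi$-nonexpansive mapping, reflexivity, shrinking projection, non-existence of algorithms.

## 1. INTRODUCTION

All spaces are real, $B_E$ is the closed unit ball of $E$, and $F(T)$ is the fixed point set of a mapping $T$. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators between Banach spaces, and put

$$W=\{(x,y)\in E_1\times E_2:\ Ax=By\}.$$

Given $T:E_1\to E_1$ and $S:E_2\to E_2$, the *split equality fixed point problem* (SEFPP) asks for a point of

$$\Gamma=\big(F(T)\times F(S)\big)\cap W. \tag{1.1}$$

The problem is *consistent* if $\Gamma\ne\emptyset$. When $T$ and $B$ are identity maps, it becomes a *split feasibility problem*: find $x$ with $Ax\in F(S)$.

Moudafi [14] studied such problems in Hilbert spaces. Much later work has aimed at enlarging the class of spaces. Chidume, Romanus and Nnyaba [7] considered 2-uniformly convex spaces. In order to reach $L_p$ for $p>2$, Chidume, Adam and Adamu [6] proposed an inertial algorithm for closed quasi-$\phi$-nonexpansive mappings in $p$-uniformly convex, uniformly smooth spaces.

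Their scheme belongs to the shrinking projection methods of Takahashi, Takeuchi and Kubota [18]; see also [2, 22]. For common fixed point problems, Kimura and Takahashi [13] carried these methods to reflexive, strictly convex, Fréchet smooth spaces with the Kadec–Klee property.

**Remark 1.1.** These results concern particular schemes, and all of them are set in reflexive spaces. The schemes need reflexivity for their projections to exist, but this says nothing about other schemes. Since a solution is assumed to exist, it is not evident that weak compactness is needed at all. The question matters because $L_1$ and $C[0,1]$, natural spaces for densities and images, are not reflexive.

This paper determines how far the class of spaces can be enlarged, whatever scheme is used. A *method* will be any rule that uses finitely many values of the mappings per step (Definition 2.2). We prove the following.

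1. If $E_1,E_2$ are Fréchet smooth and locally uniformly convex, some method solves every consistent SEFPP with closed quasi-$\phi$-nonexpansive mappings if and only if $W$ is reflexive (Corollary 3.1). Otherwise no method converges to a solution even weakly. In separable spaces, randomized Borel methods also fail, with probability one (Theorem 3.2).

2. Let $L$ map a separable Banach space $X$ into a separable Hilbert space. The problem $Lx\in F(S)$ for closed quasi-nonexpansive $S$ admits a convergent method if and only if $\overline{L(B_X)}\subset L(X)$ (Theorem 4.1). When this condition fails, Borel methods fail already for metric projections $S$.

3. For constraints given by continuous convex functions and their subgradients, reflexivity of $W$ is the exact condition in arbitrary Banach spaces (Theorem 4.2).

The sufficiency proofs adapt known arguments [13, 19]. The main contribution is necessity, for which we know of no earlier result.

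There are several neighbouring theories. Oracle lower bounds [15] limit the speed of convergence but do not exclude convergence. Computability of fixed points is studied in [16], in uniformly convex spaces, and solvability by iterated limits is studied in [3]. The closest precedent is the theorem of Vinokurov, Petunin and Plichko [21]: an injective operator on a separable space has a regularizable inverse exactly when the range of its adjoint is norming. That result concerns linear equations, and Example 5.1 shows that convex constraints behave differently. The condition in item 2 comes from the theory of semi-embeddings [5]. Coding by trees is a standard device of descriptive set theory [12].

## 2. PRELIMINARIES

Fix $p>1$. In a smooth Banach space $E$, let $Jx$ be the functional with $\langle x,Jx\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. As in [6], put

$$\phi(z,x)=\|z\|^p-p\langle z,Jx\rangle+(p-1)\|x\|^p\ \ge 0 .$$

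For $p=2$ this is Alber's functional [1]. Direct computation gives

$$\phi(z,x)-\phi(z,y)=\phi(y,x)+p\langle z-y,Jy-Jx\rangle. \tag{2.1}$$

If $E$ is *Fréchet smooth*, that is, its norm is Fréchet differentiable away from $0$, then $J$ is norm-to-norm continuous. The space is *locally uniformly convex* (LUR) if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$.

**Definition 2.1.** A mapping $T:E\to E$ is *quasi-$\phi$-nonexpansive* if $F(T)\neq\emptyset$ and $\phi(z,Tx)\le\phi(z,x)$ for all $z\in F(T)$ and $x\in E$. It is *closed* if its graph is norm closed.

**Definition 2.2.** A *method* is a sequence of rules. From the answers received so far, the $n$th rule produces an approximation $(x_n,y_n)$ and the next points at which $T$ and $S$ are evaluated. The rules may depend on the spaces and on $A,B$ in any way, and they need not be continuous, computable or measurable. They are defined on all finite sequences of answers, arbitrarily on inconsistent ones.

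In separable spaces, a *randomized Borel method* has rules that are jointly Borel functions of the answers and of a seed drawn from a standard probability space.

Schemes with several evaluations per iteration are included, by repeating the current approximation. We use the following published results.

- **(F1)** Every reflexive space has an equivalent LUR norm. Every separable dual space has an equivalent dual LUR norm. Every space with separable dual has an equivalent norm that is both Fréchet smooth and LUR [8].
- **(F2)** (Šmulian) A closed convex set that is not weakly compact contains a decreasing sequence of nonempty closed convex sets with empty intersection [10, V.6.2].
- **(F3)** Let $\mathcal N=\{0,1,2,\dots\}^{\mathbb N}$. Every Borel subset of a Polish space $P$ is the one-to-one projection of a closed subset of $P\times\mathcal N$ [12, Theorem 13.7].

**Lemma 2.1.** *Let $E$ be smooth and LUR.*

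*(a) If $x_n\to x$, then $\phi(x,x_n)\to0$.*

*(b) If $\phi(z_n,x_n)\to0$ and one of the two sequences converges to $x$, then so does the other.*

*Proof.* For (a), note that $\langle x,Jx_n\rangle=\|x_n\|^p+\langle x-x_n,Jx_n\rangle\to\|x\|^p$.

For (b), put $a=\|z_n\|$ and $b=\|x_n\|$. Then $\phi(z_n,x_n)\ge a^p-pab^{p-1}+(p-1)b^p$. The right side vanishes only when $a=b$, and it tends to infinity if one variable does while the other stays bounded. So both norms tend to $\|x\|$, which settles the case $x=0$. If $x\neq0$, then $\langle z_n,Jx_n\rangle\to\|x\|^p$, and hence $\|z_n+x_n\|\to2\|x\|$. Local uniform convexity finishes the proof. □

**Lemma 2.2** (cf. [19]). *Let $(Z,|\cdot|)$ be an LUR Banach space whose unit ball is compact in a Hausdorff vector topology $\tau$. Let $C_1\supset C_2\supset\cdots$ be $\tau$-closed convex sets with nonempty intersection $C$, and let $w_0\in Z$. Then the points $w_n\in C_n$ nearest to $w_0$ converge in norm to the point of $C$ nearest to $w_0$.*

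*Proof.* Take $w_0=0$. Nearest points exist by compactness and are unique by strict convexity. The numbers $|w_n|$ increase to a finite limit $\rho$. By compactness, $C$ contains a point $w$ with $|w|\le\rho$. Since $w\in C_n$ for all $n$, we have $|w|=\rho$, and $w$ is the nearest point of $C$. Also $(w_n+w)/2\in C_n$, so $|w_n+w|\ge2|w_n|\to2\rho$. Hence $w_n\to w$. □

The next lemma is a parametric variational principle of the kind found in [11, 20]. The proof follows the iteration of Borwein and Preiss [4].

**Lemma 2.3.** *Let $K$ be a nonempty bounded closed convex subset of a Banach space, and let $\Pi$ be a metric space. Let $\Phi_\pi$, $\pi\in\Pi$, be bounded continuous convex functions on $K$ that depend continuously on $\pi$ in the supremum norm. Let $\varepsilon:\Pi\to(0,\infty)$ be continuous. Then there is a continuous $R:\Pi\to K$ such that*

$$\Phi_\pi(R\pi)\le\Phi_\pi(y)+\varepsilon(\pi)\|y-R\pi\|\qquad(y\in K,\ \pi\in\Pi).$$

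*Proof.* Dividing by $\varepsilon$, we may assume $\varepsilon=1$. For any such family and any $\delta>0$, there is a continuous choice of $\delta$-minimizers. Indeed, constant choices work locally, and convexity allows us to join them by a partition of unity.

Put $\Phi^1=\Phi$. Let $y_k(\pi)$ be a continuous $4^{-k}$-minimizer of $\Phi^k_\pi$, and put $\Phi_\pi^{k+1}=\Phi_\pi^k+2^{-k}\|\cdot-y_k(\pi)\|$. Then

$$\inf\Phi^k+2^{-k}\|y_{k+1}-y_k\|\le\Phi^{k+1}(y_{k+1})\le\Phi^{k}(y_k)+4^{-k-1}\le\inf\Phi^k+2\cdot4^{-k}.$$

So $y_k$ converges uniformly to a continuous map $R$. The functions $\Phi^k_\pi$ converge uniformly on $K$ to a function $\Phi^\infty_\pi$, which $R\pi$ minimizes. Since $\Phi^\infty_\pi-\Phi_\pi$ is 1-Lipschitz, the claim follows. □

We now introduce the parameter space for our examples. Let $\Sigma=\{s_1,s_2,\dots\}$ enumerate the nonempty finite sequences of nonnegative integers. Write $|s|$ for the length of $s$, and $b(s)\in\{0,1\}$ for the parity of its last entry. For $\alpha\in\mathcal N$ put $\alpha|k=(\alpha_1,\dots,\alpha_k)$ and

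$$t(\alpha)=\sum_{k\ge1}2^{-k}b(\alpha|k).$$

Let $\Omega=\{0,1\}^\Sigma$ with the product topology. For $\omega\in\Omega$ put

$$\omega^{(n)}=(\omega(s_1),\dots,\omega(s_n)),\qquad [\omega]=\{\alpha\in\mathcal N:\ \omega(\alpha|k)=1\text{ for all }k\}.$$

The following lemma is a form of the classical diagonal argument with a universal set.

**Lemma 2.4.** *For every Borel function $\beta:\Omega\to[0,1]$ there is $\omega\in\Omega$ such that $[\omega]$ consists of a single point $\alpha$, and $t(\alpha)=\beta(\omega)$.*

*Proof.* Let $\mathcal C=\{0,1\}^{\mathbb N}$, and let $N_s$ be the set of $\alpha\in\mathcal N$ that begin with $s$. Enumerate as $O_i\times N_{r_i}$ all products of a cylinder of $\mathcal C$ with a set $N_s$, $s\in\Sigma$. For $\xi\in\mathcal C$ put

$$Z_\xi=(\mathcal C\times\mathcal N)\setminus\bigcup_{i:\ \xi_i=1}O_i\times N_{r_i}.$$

Every closed subset of $\mathcal C\times\mathcal N$ has this form. Define $\omega_\xi\in\Omega$ by letting $\omega_\xi(s)=0$ exactly when some $i$ satisfies $\xi_i=1$, $\xi\in O_i$ and $r_i=s$. The map $\xi\mapsto\omega_\xi$ is Borel, and

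$$[\omega_\xi]=\{\alpha:(\xi,\alpha)\in Z_\xi\}.$$

Let $d(\xi)\in\mathcal C$ be a Borel choice of binary expansion of $\beta(\omega_\xi)$. By (F3), the graph of $d$ is the one-to-one projection of a closed set $Z\subset\mathcal C\times\mathcal C\times\mathcal N$. Identify the last two factors with $\mathcal N$ through the homeomorphism $(d,\gamma)\mapsto(d_k+2\gamma_k)_k$.

For each $\xi$, the section of $Z$ at $\xi$ is then a single point $\alpha$, and $t(\alpha)=\beta(\omega_\xi)$. Choose $\xi$ with $Z_\xi=Z$, and take $\omega=\omega_\xi$. □

Call a function on $\Omega$ *elementary* if it takes countably many values, each on a Borel set.

**Lemma 2.5.** *Run a method on a family of problems indexed by $\omega\in\Omega$, consistent or not. Let $t_n(\omega)$ be the value of a fixed bounded linear functional at the $n$th approximation.*

*(a) Suppose that the answer at each evaluation point is an elementary function of $\omega$. Then there is a Borel $\beta:\Omega\to[0,1]$ with $\limsup_n|t_n(\omega)-\beta(\omega)|\ge1/2$ for every $\omega$.*

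*(b) Suppose that the spaces are separable, the method is a randomized Borel method, and the answers are jointly Borel in $\omega$ and the evaluation point. Then there is a Borel $\beta:\Omega\to[0,1]$ such that, for every $\omega$, the event $t_n(\omega)\to\beta(\omega)$ has probability zero.*

*Proof.* Put $\ell=\limsup_nt_n$.

(a) By induction, the list of the first $n$ answers is elementary. Indeed, on each Borel set where the earlier answers are fixed, the next evaluation point is fixed too. So each $t_n$ is Borel, and hence so is $\ell$. Put $\beta=0$ where $\ell\ge1/2$, and $\beta=1$ elsewhere.

(b) Here $\ell$ is jointly Borel in $\omega$ and the seed. If $\nu_\omega$ is its distribution, then $\omega\mapsto\nu_\omega(I)$ is Borel for every interval $I$. Start with $I_0=[0,1]$. Let $I_{k+1}$ be whichever of the two outer closed thirds of $I_k$ has smaller $\nu_\omega$-measure, taking the left one in a tie. The common point $\beta(\omega)$ of these intervals is Borel in $\omega$, and $\nu_\omega(\{\beta(\omega)\})\le2^{-k}$ for all $k$. □

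**Definition 2.3.** A *nested family* in $E$ consists of nonempty bounded closed convex sets

$$K_0\supset K_1(\omega)\supset K_2(\omega)\supset\cdots\qquad(\omega\in\Omega),$$

where $K_n(\omega)$ depends only on the word $w=\omega^{(n)}$. We also denote this set by $K_w$. We write $K_0(\omega)=K_0$ and $K(\omega)=\bigcap_nK_n(\omega)$. The last set may be empty.

## 3. MAIN RESULTS

### 3.1. Strong convergence theorem

Suppose that $W$ is reflexive. Let $Z$ be a reflexive closed subspace of $E_1\times E_2$ containing $W$. One may always take $Z=W$, and one may take the whole product if both factors are reflexive. Let $P_C$ denote the nearest point map for an equivalent LUR norm on $Z$. As in [6], the cuts and the projection may use different functionals.

**Theorem 3.1.** *Let $E_1,E_2$ be smooth LUR Banach spaces, let $E_3$ be any Banach space, and let $W$ be reflexive. Let $T,S$ be closed quasi-$\phi$-nonexpansive mappings with $\Gamma\ne\emptyset$, and let $(\alpha_n)$ be a bounded real sequence. Starting from $w_1=w_0\in Z$ and $C_1=Z$, define*

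$$\begin{cases}
(\hat x_n,\hat y_n)=w_n+\alpha_n(w_n-w_{n-1});\\
e_n\in B_{E_3^*}\ \text{ with }\ \langle A\hat x_n-B\hat y_n,e_n\rangle=\|A\hat x_n-B\hat y_n\|;\\
C_{n+1}=\{(u,v)\in C_n:\ \phi(u,T\hat x_n)\le\phi(u,\hat x_n),\\
\qquad\qquad\quad \phi(v,S\hat y_n)\le\phi(v,\hat y_n),\ \ \langle Au-Bv,e_n\rangle\le0\};\\
w_{n+1}=P_{C_{n+1}}w_0 .
\end{cases}\tag{3.1}$$

*Then $w_n$ converges strongly to the point of $\Gamma$ nearest to $w_0$.*

*Proof.* **Step 1.** The three inequalities are affine in $(u,v)$ and hold on $\Gamma$. So the sets $C_n$ are weakly closed, convex, and contain $\Gamma$. By Lemma 2.2, $w_n$ converges to the point $(x^*,y^*)$ of $\bigcap_nC_n$ nearest to $w_0$. The points $(\hat x_n,\hat y_n)$ have the same limit.

**Step 2.** By Lemma 2.1(a), $\phi(x^*,T\hat x_n)\le\phi(x^*,\hat x_n)\to0$. Lemma 2.1(b) gives $T\hat x_n\to x^*$, and closedness gives $Tx^*=x^*$. Likewise $Sy^*=y^*$. Finally,

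$$\|A\hat x_n-B\hat y_n\|\le\langle A(\hat x_n-x^*)-B(\hat y_n-y^*),e_n\rangle\to0 .$$

Hence $(x^*,y^*)\in\Gamma\subset\bigcap_nC_n$, which proves the theorem. □

**Remark 3.1.** The cuts in (3.1) differ from those of [6, (3.5)], which can discard the solution. In that scheme take $p=2$, all spaces equal to $\mathbb R$, $A=B=I$, $T=S=0$, $x_0=x_1=0$ and $y_0=y_1=1$. In the notation of [6], $C_2=[a_1\gamma/2,\infty)$, whereas $\Gamma=\{(0,0)\}$. We therefore do not rely on the convergence theorem of [6].

### 3.2. Non-existence of convergent methods

The first proposition constructs convex sets whose admissible point can be placed according to any prescribed Borel function of the code $\omega$.

**Proposition 3.1.** *Let $L:X\to E$ be a bounded linear operator between Banach spaces, and let $M$ be a linear subspace of $E$ containing $L(X)$. Suppose that a bounded sequence $(u_j)$ in $X$ satisfies*

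$$M\cap\bigcap_{k}\overline{\operatorname{conv}}\{Lu_j:j\ge k\}=\emptyset. \tag{3.2}$$

*Then there are a nested family in $E$ and a norm-one $g\in E^*$ with the following property. For every Borel $\beta:\Omega\to[0,1]$ there are $\omega\in\Omega$ and $z\in X$ such that*

$$K(\omega)\cap M=\{Lz\},\qquad\langle Lz,g\rangle=\beta(\omega).$$

*If $(Lu_j)$ converges, the sets of the family are compact.*

*Proof.* We divide the argument into four steps.

**Step 1. Normalization.** By (3.2), $L\ne0$. Choose $e\in X$ and a norm-one $g\in E^*$ with $\langle Le,g\rangle=1$. Put

$$v_j=u_j+c_je,\qquad c_j=b(s_j)-\langle Lu_j,g\rangle .$$

Then $(v_j)$ is bounded and $\langle Lv_j,g\rangle=b(s_j)$.

Let $D_k=\overline{\operatorname{conv}}\{Lv_j:j\ge k\}$. We claim that

$$M\cap\bigcap_kD_k=\emptyset. \tag{3.3}$$

A point $y$ of this set would be a limit of convex combinations of the $Lv_j$ taken over later and later tails. Along a subsequence, the same combinations of the $c_j$ converge to some $c$. Then $y-cLe$ would belong to the set in (3.2), which is impossible.

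**Step 2. The family.** A *flow* is a function $\lambda:\Sigma\to[0,1]$ such that

$$\sum_{i\ge0}\lambda((i))=1,\qquad\sum_{i\ge0}\lambda(si)=\lambda(s)\quad(s\in\Sigma),$$

where $si$ is $s$ followed by $i$. The numbers $\mu_j=2^{-|s_j|}\lambda(s_j)$ then sum to $1$. Put $z(\lambda)=\sum_j\mu_jv_j$. Each $\alpha\in\mathcal N$ defines a flow $\lambda_\alpha$, the indicator function of its initial segments. By Step 1,

$$\langle Lz(\lambda_\alpha),g\rangle=t(\alpha). \tag{3.4}$$

Let $K_n(\omega)$ be the closure of the set of points $Lz(\lambda)$, where $\lambda$ ranges over the flows such that $\lambda(s_j)=0$ whenever $j\le n$ and $\omega(s_j)=0$. Every $\lambda_\alpha$ with $\alpha_1$ large enough satisfies these finitely many conditions. So the sets $K_n(\omega)$ form a nested family inside $D_1$. If $(Lu_j)$ converges, $D_1$ is compact.

**Step 3. Points of $K(\omega)\cap M$ come from flows.** Let $y\in K(\omega)\cap M$. Choose flows $\lambda^n$, admissible in the definition of $K_n(\omega)$, with $Lz(\lambda^n)\to y$. Passing to a subsequence, assume that $\lambda^n\to\lambda$ pointwise. Then $\lambda(s)=0$ whenever $\omega(s)=0$. Let $\mu^n$ and $\mu$ be the corresponding weights, and put $\theta=1-\sum_j\mu_j\ge0$.

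Suppose that $\theta>0$. For fixed $k$ and large $n$, the point

$$\Big(\sum_{j\ge k}\mu^n_j\Big)^{-1}\sum_{j\ge k}\mu_j^nLv_j$$

lies in $D_k$. Letting $n\to\infty$ gives

$$\frac{y-\sum_{j<k}\mu_jLv_j}{1-\sum_{j<k}\mu_j}\in D_k .$$

Letting $k\to\infty$, we find that $\theta^{-1}\big(y-L\sum_j\mu_jv_j\big)$ lies in every $D_k$. It also lies in $M$, contrary to (3.3). Hence $\theta=0$.

By Fatou's lemma, $\lambda$ satisfies the flow equations with $\le$ in place of equality. In particular, each level of $\Sigma$ has $\lambda$-mass at most $1$. Since $\theta=0$, each level has mass exactly $1$, so all these inequalities are equalities and $\lambda$ is a flow. The probability vectors $\mu^n$ converge pointwise to the probability vector $\mu$, and hence converge in $\ell_1$. Therefore $y=Lz(\lambda)$.

**Step 4. Conclusion.** Given $\beta$, take $\omega$ and $\alpha$ from Lemma 2.4. Clearly $Lz(\lambda_\alpha)\in K(\omega)\cap M$.

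Conversely, let $\lambda$ be a flow that vanishes wherever $\omega$ does, and let $\lambda(s)>0$. By the flow equations, $s$ lies on an infinite branch along which $\lambda$ is positive. That branch belongs to $[\omega]=\{\alpha\}$, so $\lambda=\lambda_\alpha$. By Step 3, $K(\omega)\cap M=\{Lz(\lambda_\alpha)\}$. Now (3.4) completes the proof. □

Next we realize the sets $K(\omega)$ as fixed point sets. Generalized projections need not exist in a nonreflexive space, so we use Lemma 2.3 instead.

**Proposition 3.2.** *Let $E$ be Fréchet smooth and LUR, and let a nested family in $E$ be given. There are mappings $T_\omega:E\to E$, $\omega\in\Omega$, with the following properties.*

*(a) If $K(\omega)\ne\emptyset$, then $T_\omega$ is continuous and quasi-$\phi$-nonexpansive, and $F(T_\omega)=K(\omega)$.*

*(b) The map $(\omega,x)\mapsto T_\omega x$ is Borel, and $\omega\mapsto T_\omega x$ is elementary for each $x$.*

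*Proof.* **Step 1. Approximate resolvents.** Let $a=(a_w)$ be a nonnegative summable family indexed by the nonempty finite binary words, and let $x\in E$. For $y\in K_0$ put

$$\psi_a(y)=\sum_wa_w\operatorname{dist}(y,K_w),\qquad\Phi_{x,a}(y)=\phi(y,x)+\psi_a(y),$$

and let $m(x,a)=\inf_{K_0}\Phi_{x,a}$. Since $J$ is norm continuous and $K_0$ is bounded, $\Phi_{x,a}$ depends continuously on $(x,a)\in E\times\ell_1$ in the supremum norm. In particular $m$ is continuous.

Apply Lemma 2.3 on $\Pi=\{(x,a):m(x,a)>0\}$, with $\varepsilon=m/(2+2\operatorname{diam}K_0)$. Write $y=R(x,a)$, and let $z\in K_0$ satisfy $\psi_a(z)=0$. Compare $y$ with $y+r(z-y)$ for $0<r<1$. By convexity, $\psi_a(y+r(z-y))\le(1-r)\psi_a(y)$. Dividing by $r$ and letting $r\to0$ gives

$$0\le p\langle z-y,Jy-Jx\rangle-\psi_a(y)+\varepsilon\|z-y\| .$$

By (2.1),

$$\phi(z,x)-\phi(z,y)\ge\Phi_{x,a}(y)-\varepsilon\operatorname{diam}K_0\ge\tfrac12m(x,a)>0. \tag{3.5}$$

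**Step 2. Definition of $T_\omega$.** For $n\ge1$ put

$$\chi_n(\omega,x)=\max\{0,\ 1-n\operatorname{dist}(x,K_{n-1}(\omega))\}.$$

Let $a(\omega,x)$ have the entry $2^{-n}\chi_n(\omega,x)$ at the word $\omega^{(n)}$ for each $n\ge1$, and zero entries elsewhere. This defines a continuous map from $\Omega\times E$ to $\ell_1$.

Let $x\notin K(\omega)$. We claim that $m(x,a(\omega,x))>0$. Otherwise there are $y_k\in K_0$ with $\Phi_{x,a(\omega,x)}(y_k)\to0$, and Lemma 2.1(b) gives $y_k\to x$. So $x\in K_0$. Let $N\ge1$ be the least index with $x\notin K_N(\omega)$. Then $\chi_N(\omega,x)=1$, so $\operatorname{dist}(y_k,K_N(\omega))\to0$. This gives $x\in K_N(\omega)$, a contradiction.

We may therefore define

$$T_\omega x=\begin{cases}x,&x\in K(\omega),\\ R(x,a(\omega,x)),&x\notin K(\omega).\end{cases}$$

**Step 3. Verification.** The map $(\omega,x)\mapsto T_\omega x$ is continuous on the open set $\{(\omega,x):x\notin K(\omega)\}$ and equals $x$ on its complement. So it is Borel.

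If $x\notin K(\omega)$, then $\chi_n(\omega,x)=0$ for some $n$, and hence for all larger $n$. Thus $T_\omega x$ is determined by $x$ and the finite word $\omega^{(n)}$. For fixed $x$ there are only countably many such values, which proves (b).

Let $z\in K(\omega)$. Then $\psi_{a(\omega,x)}(z)=0$, so (3.5) gives $\phi(z,T_\omega x)<\phi(z,x)$ for $x\notin K(\omega)$. Hence $F(T_\omega)=K(\omega)$, and $T_\omega$ is quasi-$\phi$-nonexpansive. It remains to check continuity at $z$. If $x_k\to z$, then $\phi(z,T_\omega x_k)\le\phi(z,x_k)\to0$, and Lemma 2.1 gives $T_\omega x_k\to z$. □

**Theorem 3.2.** *Let $E_1,E_2$ be Fréchet smooth LUR Banach spaces, let $E_3$ be any Banach space, and suppose that $W$ is not reflexive. After exchanging the roles of $E_1$ and $E_2$ if necessary, there is a norm-one $g\in E_1^*$ with the following property.*

*For every method there is a continuous quasi-$\phi$-nonexpansive $T:E_1\to E_1$, with exactly one fixed point $x^*$, such that the SEFPP for $T$ and $S=I$ is consistent and the approximations satisfy*

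$$\limsup_{n\to\infty}|\langle x_n-x^*,g\rangle|\ge\tfrac12 .$$

*If $E_1,E_2$ are separable, then for every randomized Borel method there is such a consistent problem on which $\langle x_n-x^*,g\rangle\to0$ has probability zero.*

*Proof.* **Step 1.** Let $\pi_i:W\to E_i$ be the coordinate maps. If both sets $\overline{\pi_i(B_W)}$ were weakly compact, then $B_W$ would be a weakly closed subset of their product, and $W$ would be reflexive. So we may assume that $\overline{\pi_1(B_W)}$ is not weakly compact.

By (F2), it contains nonempty closed convex sets $G_1\supset G_2\supset\cdots$ with empty intersection. Choose $u_j\in B_W$ with $\operatorname{dist}(\pi_1u_j,G_j)\le1/j$. For $k\ge i$, every point of $\overline{\operatorname{conv}}\{\pi_1u_j:j\ge k\}$ is within $1/k$ of $G_i$. A point common to all these hulls would therefore lie in every $G_i$. So (3.2) holds with $X=W$, $L=\pi_1$ and $M=E_1$.

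**Step 2.** Take the nested family and the functional $g$ from Proposition 3.1, and the mappings $T_\omega$ from Proposition 3.2. Run the method on the pairs $(T_\omega,I)$, and put $t_n=\langle x_n,g\rangle$. Let $\beta$ be the Borel function given by the appropriate part of Lemma 2.5.

By Proposition 3.1, there are $\omega$ and $(x^*,y^*)\in W$ with $K(\omega)=\{x^*\}$ and $\langle x^*,g\rangle=\beta(\omega)$. By Proposition 3.2(a), $T=T_\omega$ is continuous and quasi-$\phi$-nonexpansive, with $F(T)=\{x^*\}$. Moreover $(x^*,y^*)\in\Gamma$. The conclusions now follow from the choice of $\beta$. □

**Corollary 3.1.** *Let $E_1,E_2$ be Fréchet smooth LUR Banach spaces, and let $A,B$ be bounded linear operators from them into any Banach space. The following are equivalent.*

1. *$W$ is reflexive.*
2. *Some method converges strongly to a solution of every consistent SEFPP with closed quasi-$\phi$-nonexpansive mappings.*
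3. *Some method converges weakly to a solution of every consistent SEFPP with continuous quasi-$\phi$-nonexpansive mappings.*
4. *Some method achieves $\operatorname{dist}((x_n,y_n),\Gamma)\to0$ on every problem in (3).*

*Proof.* Theorem 3.1 shows that (1) implies (2), and (2) implies (3) and (4). In Theorem 3.2 we have $\Gamma\subset\{x^*\}\times E_2$, so (3) and (4) both fail if (1) does. □

Taking $E_2=E_3=\mathbb R$, $A=0$ and $B=I$ gives the case of one mapping.

**Corollary 3.2.** *A Fréchet smooth LUR Banach space is reflexive if and only if some method converges strongly to a fixed point of each of its closed quasi-$\phi$-nonexpansive self-mappings.*

**Remark 3.2.** In the proof of Lemma 2.5, $\limsup_nt_n$ may be replaced by any Borel function of the sequence $(t_n)$. So taking averages or iterated limits of the approximations does not avoid Theorem 3.2. Fréchet smoothness is used only in Proposition 3.2. We do not know whether smoothness suffices there.

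## 4. APPLICATIONS

### 4.1. Split feasibility problems

Here the space of the unknown need not be smooth or strictly convex. The nonlinear mapping acts in a Hilbert space, where we take $p=2$, so that quasi-$\phi$-nonexpansive means quasi-nonexpansive.

**Theorem 4.1.** *Let $X$ be a separable Banach space, let $H$ be a separable Hilbert space, and let $L:X\to H$ be bounded and linear. Consider the condition*

$$\overline{L(B_X)}\subset L(X). \tag{4.1}$$

*(a) If (4.1) holds, some method converges strongly in $X$ to a solution of $Lx\in F(S)$ for every closed quasi-nonexpansive $S:H\to H$ for which a solution exists.*

*(b) If (4.1) fails, then for every method there is a continuous quasi-nonexpansive $S$ such that $F(S)\cap L(X)$ is a single point and $Lx_n$ does not converge weakly to it.*

*(c) If (4.1) fails, then for every randomized Borel method the conclusion of (b) holds with probability one for some metric projection $S$ onto a compact convex set.*

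*Proof.* (a) Let $L_0$ be the injective operator induced on $X_0=X/\ker L$, and let $D=\overline{L(B_X)}$. This set is weakly compact, so its span is a Banach space with unit ball $D$. By (4.1), that span equals $L(X)$. By the open mapping theorem, $L_0^{-1}(D)$ is the unit ball of an equivalent norm on $X_0$.

This ball is compact for the topology induced through $L_0$ by the weak topology of $H$. We use the Dixmier–Ng theorem [17]: a space whose ball is compact in a Hausdorff locally convex topology is the dual of the space of functionals that are continuous on the ball for that topology. Thus $X_0$ is a separable dual space, and $L_0$ is weak\*-to-weak continuous. By (F1), we may give $X_0$ an equivalent dual LUR norm.

Put $C_1=X_0$. Let $\xi_n$ be the point of least norm in $C_n$, and put

$$C_{n+1}=\{\xi\in C_n:\ \|L_0\xi-SL_0\xi_n\|\le\|L_0\xi-L_0\xi_n\|\}.$$

These sets are convex and weak\* closed, and they contain the cosets of all solutions. By Lemma 2.2, $\xi_n$ converges in norm to some $\xi^*\in\bigcap_nC_n$. The defining inequality gives $SL_0\xi_n\to L_0\xi^*$, so $L_0\xi^*\in F(S)$ by closedness. Finally, let $x_n$ be the image of $\xi_n$ under a continuous right inverse of the quotient map. Such an inverse exists by the Bartle–Graves theorem [8].

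(b) Choose $u_j\in B_X$ with $Lu_j\to y\notin L(X)$. The intersection of the convex hulls in (3.2) is then $\{y\}$, so (3.2) holds with $M=L(X)$. Take the nested family and $g$ from Proposition 3.1, and let $S_\omega$ be the mappings given by Proposition 3.2 in $H$. Apply Lemma 2.5(a) to $t_n=\langle Lx_n,g\rangle$, and then Proposition 3.1 to the resulting $\beta$.

(c) In (b) the sets $K_n(\omega)$ are compact, so every $K(\omega)$ is compact and nonempty. By Lemma 2.2, $P_{K(\omega)}h=\lim_nP_{K_n(\omega)}h$ for $h\in H$. Hence $(\omega,h)\mapsto P_{K(\omega)}h$ is Borel. Apply Lemma 2.5(b) and Proposition 3.1. □

**Corollary 4.1.** *(a) A separable Banach space $X$ admits a method as in Theorem 4.1(a) for every bounded linear $L:X\to\ell_2$ if and only if it is reflexive.*

*(b) If $X$ is $c_0$, $C[0,1]$, $L_1[0,1]$ or $W^{1,1}(0,1)$, no injective $L:X\to H$ admits such a method.*

*Proof.* (a) If $X$ is reflexive, $L(B_X)$ is closed. Otherwise take $x^{**}\in B_{X^{**}}\setminus X$. The open sets $\{x:f(x)\ne x^{**}(f)\}$, $f\in B_{X^*}$, cover $X$. By separability countably many of them do, say those given by $f_1,f_2,\dots$. Put $Lx=(2^{-k}f_k(x))_k$. The point $(2^{-k}x^{**}(f_k))_k$ lies in $\overline{L(B_X)}$ by Goldstine's theorem, and it does not lie in $L(X)$.

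(b) If $L$ is injective and (4.1) holds, the proof of Theorem 4.1(a) shows that $X$ is isomorphic to a separable dual space. Such spaces have the Radon–Nikodým property, which fails in every space containing $c_0$ or $L_1[0,1]$ [9]. □

### 4.2. Convex inequalities and variational inclusions

Let $f_i:E_i\to\mathbb R$ be continuous and convex. Consider the split equality problem

$$\text{find }(x,y)\in W\ \text{ with }\ f_1(x)\le0,\ \ f_2(y)\le0. \tag{4.2}$$

An evaluation now returns the value of $f_i$ and one subgradient. A method must work for every choice of subgradients.

**Theorem 4.2.** *Let $E_1,E_2,E_3$ be arbitrary Banach spaces. If $W$ is reflexive, some method converges strongly to a solution of every consistent problem (4.2). If $W$ is not reflexive, every method fails to converge weakly to a solution of some consistent problem (4.2) with 1-Lipschitz $f_1,f_2$.*

*Proof.* Let $W$ be reflexive, with an equivalent LUR norm. Put $C_1=W$, and let $(x_n,y_n)$ be the point of least norm in $C_n$. With the returned subgradients $\xi_n,\eta_n$, put

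$$C_{n+1}=\{(u,v)\in C_n:\ f_1(x_n)+\langle u-x_n,\xi_n\rangle\le0,\ \ f_2(y_n)+\langle v-y_n,\eta_n\rangle\le0\}.$$

These sets contain all solutions. By Lemma 2.2, $(x_n,y_n)\to(x^*,y^*)\in\bigcap_nC_n$. Subgradients are locally bounded, so $f_1(x_n)\le\langle x_n-x^*,\xi_n\rangle\to0$. Hence $f_1(x^*)\le0$, and likewise $f_2(y^*)\le0$.

Now let $W$ be nonreflexive. Step 1 of the proof of Theorem 3.2 and Proposition 3.1 use no geometric assumption, so they provide a nested family, say in $E_1$, and a functional $g$. Take $f_2=0$, and take as $f_1$ the function

$$f_\omega(x)=\max_{n\ge0}2^{-n}\operatorname{dist}(x,K_n(\omega)).$$

It is convex, nonnegative and 1-Lipschitz, and its zero set is $K(\omega)$.

For every word $w$ and point $x$, fix a subgradient of $\operatorname{dist}(\cdot,K_w)$ at $x$. At an evaluation, take the least maximizing index $n$, and return $f_\omega(x)$ together with $2^{-n}$ times the subgradient fixed for $\omega^{(n)}$. This is a subgradient of $f_\omega$ at $x$, and the answer is an elementary function of $\omega$. Lemma 2.5(a) and Proposition 3.1 finish the proof as before. □

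**Remark 4.1.** In the problem just constructed, $(\partial f_\omega)^{-1}(0)=\{x^*\}$. So the negative statement also covers split equality variational inclusions for maximal monotone operators, when an evaluation returns one element of the operator's value.

It covers minimization as well. In a nonreflexive space, no deterministic first-order method converges weakly to the minimizer of every 1-Lipschitz convex function that has a unique minimizer and minimum value $0$.

## 5. ILLUSTRATIONS

**Example 5.1.** Let $L:c_0\to\ell_2$ be given by $Lx=(2^{-k}x_k)_k$. Every consistent equation $Lx=y$ is solved by the truncations $(2y_1,\dots,2^ny_n,0,\dots)$, which converge in norm. However, $L(e_1+\dots+e_j)\to(2^{-k})_k\notin L(c_0)$, so (4.1) fails. By Theorem 4.1(c), no Borel method solves all consistent problems $Lx\in Q$ with $Q$ compact and convex, even with exact projections onto $Q$.

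**Example 5.2.** On $\ell_1$, the same formula defines an operator for which $L(B_{\ell_1})$ is closed, by Fatou's lemma. So Theorem 4.1(a) gives a strongly convergent method, although $\ell_1$ is not reflexive. Now add one measurement, the total mass:

$$L'x=\Big(\sum_kx_k,\ \frac{x_1}{2},\ \frac{x_2}{4},\ \dots\Big).$$

Then $L'e_j\to(1,0,0,\dots)\notin L'(\ell_1)$, and no method solves all consistent problems $L'x\in F(S)$.

**Example 5.3.** Give $E_1=c_0$ a Fréchet smooth LUR norm, as (F1) allows, and let $E_2=\ell_2$. If $A$ is the identity of $c_0$ and $B$ is the inclusion of $\ell_2$ in $c_0$, then $W$ is isomorphic to $\ell_2$. Algorithm (3.1) with $Z=W$ then solves every consistent SEFPP for closed quasi-$\phi$-nonexpansive mappings. If instead $A$ is the operator of Example 5.1 and $B$ is the identity of $\ell_2$, then $W$ is isomorphic to $c_0$, and no method does.

## REFERENCES

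[1] Alber, Ya. I. Metric and generalized projection operators in Banach spaces: properties and applications. In: *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Marcel Dekker, New York (1996), 15–50.

[2] Bauschke, H. H.; Chen, J.; Wang, X. A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings. arXiv:1309.6402.

[3] Ben-Artzi, J.; Colbrook, M. J.; Hansen, A. C.; Nevanlinna, O.; Seidel, M. Computing spectra – on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.

[4] Borwein, J. M.; Preiss, D. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

[5] Bourgain, J.; Rosenthal, H. P. Applications of the theory of semi-embeddings to Banach space theory. *J. Funct. Anal.* **52** (1983), 149–188.

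[6] Chidume, C. E.; Adam, A. A.; Adamu, A. An iterative method involving a class of quasi-phi-nonexpansive mappings for solving split equality fixed point problems. *Creat. Math. Inform.* **32** (2023), no. 1, 29–40.

[7] Chidume, C. E.; Romanus, O. M.; Nnyaba, U. V. An iterative algorithm for solving split equality fixed point problems for a class of nonexpansive-type mappings in Banach spaces. *Numer. Algorithms* (2019), doi:10.1007/s11075-018-0638-4.

[8] Deville, R.; Godefroy, G.; Zizler, V. *Smoothness and Renormings in Banach Spaces*. Longman, Harlow (1993).

[9] Diestel, J.; Uhl, J. J. *Vector Measures*. Amer. Math. Soc., Providence (1977).

[10] Dunford, N.; Schwartz, J. T. *Linear Operators, Part I*. Interscience, New York (1958).

[11] Georgiev, P. G. Parametric Borwein–Preiss variational principle and applications. *Proc. Amer. Math. Soc.* **133** (2005), 3211–3225.

[12] Kechris, A. S. *Classical Descriptive Set Theory*. Springer, New York (1995).

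[13] Kimura, Y.; Takahashi, W. On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. *J. Math. Anal. Appl.* **357** (2009), 356–363.

[14] Moudafi, A. Alternating CQ-algorithm for convex feasibility and split fixed-point problems. *J. Nonlinear Convex Anal.* **15** (2014), 809–818.

[15] Nemirovski, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983).

[16] Neumann, E. Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.* **11** (2015), no. 4.

[17] Ng, K.-F. On a theorem of Dixmier. *Math. Scand.* **29** (1971), 279–280.

[18] Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **341** (2008), 276–286.

[19] Tsukada, M. Convergence of best approximations in a smooth Banach space. *J. Approx. Theory* **40** (1984), 301–309.

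[20] Veselý, L. A parametric smooth variational principle and support properties of convex sets and functions. *J. Math. Anal. Appl.* **350** (2009), 550–561.

[21] Vinokurov, V. A.; Petunin, Yu. I.; Plichko, A. N. Measurability and regularizability of mappings inverse to continuous linear operators. *Mat. Zametki* **26** (1979), 583–591.

[22] Zhou, Z.; Tan, B.; Li, S. An inertial shrinking projection algorithm for split common fixed point problems. arXiv:2004.04321.
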